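# On the Robustness of a Neural Network to Inputs Chosen After the Crash

Claude

*Autonomous unpublished manuscript*

*Abstract*—When neurons crash permanently, one damaged network has to serve every future input. El Mhamdi, Guerraoui and Rouault proposed to bound the expected error, averaged over inputs, by a sum with one term per crashed neuron. We control the error on the worst input, chosen after the crashes are known, and we replace the sum by a root sum of squares. For any feed-forward network with a monotone Lipschitz activation, we prove that the damaged network is uniformly close to one deterministic network. With a scalar gain per layer, that network is the original one. The bound is computed in one pass over the weights. Its constant is absolute, and it has no additional factor in the input dimension, the widths or the depth. We prove a matching lower bound for all depths, even widths, crash counts and weight scales. We also show that, without monotonicity, the bound fails by a factor of order the square root of the depth. Along the way, we give a counterexample to the original average-weight bound and repair it.

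## I. INTRODUCTION

On neuromorphic hardware a neuron is a physical component, and a crashed neuron stays crashed. A small error on a typical input is then a weak guarantee. The same faulty chip will process inputs for years, and some of them may come from a party who has learned where the faults are. The relevant quantity is the expectation, over the crashes, of the *largest* error over all inputs. Sampling inputs does not certify it.

Consider a network with $L$ layers in which $f_l$ neurons of layer $l$ crash. El Mhamdi and Guerraoui [1] bounded the worst-case error by

$$Erf=\sum_{l=1}^L f_l\,a_l ,$$

where $a_l$ bounds the effect of one crash in layer $l$ through a product of maximal weights. For random crashes, the main theorem of El Mhamdi, Guerraoui and Rouault [2, Theorem 2] states that the expected $L^1$ error is at most $Erf_{av}$, the same sum with average weights. That statement needs a correction (Proposition 1). More importantly, a sum of this kind lets all crashes push the output in the same direction.

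Later work captures cancellation between crashes under further assumptions. El-Mhamdi, Guerraoui, Kucharavy and Volodin [3] estimate the mean and variance of the error at a given input, for rare crashes in networks with a smooth continuous limit. In the study of dropout [4], the gap between a random network and its weight-scaled version has been bounded on average over data [5]. The loss after dropout has been bounded for noise-stable networks [6] and for networks trained in the mean-field regime [7]. Barron and Klusowski [8] sparsify deep ReLU networks by sampling paths, with an error measured in $L^2$.

Guarantees that hold for all inputs at once are known in other settings. Qian and Klabjan [9] remove a vanishing fraction of the synapses from a network with independent random weights. Manita et al. [10] and Yao [11] construct special networks that approximate a target function under dropout. We know of no earlier result that gives a square-root law, uniformly in the input, for an arbitrary given deep network.

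In this paper we define an estimator $Erf_2$ from the parameters of the network and prove that

$$\mathbb E\,\sup_{X}\,|F_{fail}(X)-F_{mean}(X)|\le 63\,Erf_2 .$$

Here $F_{fail}$ is the damaged network, and $F_{mean}$ is the network in which each neuron's output is multiplied by its probability of survival. No assumption is made on training, on the distribution of the weights or on the crash rates. The theorem improves on [2] in three ways.

1. The average over inputs becomes a supremum, placed inside the expectation.
2. With the usual a priori bounds on the outputs of the neurons, $Erf_2\le(\sum_l f_la_l^2)^{1/2}$. Once each layer is given a scalar gain, $F_{mean}$ is the original network, and the error grows like the square root of the number of crashes.
3. Without a gain, the expected error studied in [2] is determined from *both* sides, within $63\,Erf_2$, by the error of the single network $F_{mean}$.

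Section II gives the model. Section III proves the bound, first for one layer and then for any depth. Section IV constructs networks showing that it is tight and that its hypotheses are needed. Section V derives the consequences for fault tolerance, and Section VI concludes.

## II. MODEL OF COMPUTATION

### A. Main Components

**Inputs.** The input $X$ ranges over a nonempty compact set $H\subset\mathbb R^d$ contained in a Euclidean ball of diameter $D$. The setting of [2] is $H=[0,1]^d$, with $D=\sqrt d$. For a function on $H$, $\|\cdot\|$ always denotes the supremum norm.

**Network.** The neurons form layers $V_1,\dots,V_L$ of sizes $N_1,\dots,N_L$. The output node $o$ does not fail, and we put $V_{L+1}=\{o\}$. The activation $\varphi$ is nondecreasing and $K$-Lipschitz, with $K>0$. Weights $w$ and biases $b$ are arbitrary real numbers. Whenever $j\in V_{l+1}$, a sum over $i$ ranges over $V_l$.

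**Definition 1.** *(Failures) Fix integers $0\le f_l<N_l$. The crash sets $I_l\subset V_l$ are independent, and $I_l$ is uniform among the subsets of size $f_l$. For $i\in V_l$, let $\xi_i=0$ if $i\in I_l$ and $\xi_i=1$ otherwise. Put*

$$p_l=f_l/N_l,\qquad q_l=1-p_l,\qquad v_l=\min(p_l,q_l).$$

**Computation.** The damaged network computes $F_{fail}=s_o$, where

$$s_j=b_j+\langle w_j,X\rangle\quad(j\in V_1),\qquad y_j=\varphi(s_j),\qquad s_j=b_j+\sum_i w_{ji}\,\xi_i\,y_i\quad(j\in V_{l+1}).$$

For $j\in V_l$, the function $y_j$ depends only on $I_1,\dots,I_{l-1}$. Replacing every $\xi_i$ by $1$ gives the nominal network $F_{neu}$. Replacing $\xi_i$ by $q_l$ for each $i\in V_l$ gives the *mean network* $F_{mean}$, whose internal values we denote by $\bar s_j$ and $\bar y_j$.

### B. Evaluating Robustness

Let $w_m^{(l)}$ be the largest absolute weight entering $V_l$, and let $C^{(l)}$ bound the absolute outputs of layer $l$. The coefficients of $Erf$ are

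$$a_l=C^{(l)}\,w_m^{(l+1)}\prod_{k=l+1}^{L}K(N_k-f_k)\,w_m^{(k+1)} .\tag{1}$$

The estimator $Erf_{av}$ replaces $w_m^{(l)}$ by the mean absolute weight $w_{av}^{(l)}$. We first settle what this linear accounting gives.

**Proposition 1.** *(a) For $L=2$, the expected $L^1$ error can exceed $Erf_{av}$ by an arbitrarily large factor.*

*(b) Let $C^{(l)}$ bound the absolute nominal outputs of layer $l$. Put $e_j=0$ on $V_1$ and $e_j=\sum_i|w_{ji}|(q_lKe_i+p_lC^{(l)})$ on $V_{l+1}$. Then $Erf_1:=e_o$ bounds both $\mathbb E\|F_{neu}-F_{fail}\|$ and $\|F_{neu}-F_{mean}\|$. If $\sum_i|w_{ji}|$ depends only on the layer of $j$, then $Erf_1=Erf_{av}$.*

*Proof:* (a) Use ReLU on $[0,1]^d$, with $N_1=N_2=N\ge2$, $f_1=1$ and $f_2=0$. Give the first layer zero weights and unit biases. Let all other parameters vanish, except for unit weights along one path from $V_1$ to $o$. The error is identically $1$ with probability $1/N$, and is $0$ otherwise. However, $w_{av}^{(2)}=N^{-2}$ and $w_{av}^{(3)}=N^{-1}$, so $Erf_{av}=N^{-2}$.

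(b) Mark nominal values with a superscript $0$. Then

$$s_j-s_j^0=\sum_iw_{ji}\big[\xi_i(y_i-y_i^0)-(1-\xi_i)y_i^0\big].$$

Since $\xi_i$ is independent of $y_i$, induction gives $\mathbb E\|s_j-s_j^0\|\le e_j$. The same argument applies with $q_l$ in place of $\xi_i$. When the row sums are equal, $e_j$ has a common value $e^{(l)}$ on $V_l$, and

$$e^{(l+1)}=K(N_l-f_l)w_{av}^{(l+1)}e^{(l)}+f_lC^{(l)}w_{av}^{(l+1)} .$$

This unrolls to $Erf_{av}$. ∎

We now define our estimator. Let $C_j>0$ be numbers such that

$$\|\bar y_j\|\le C_j\quad\text{and}\quad\mathbb E\|y_j\|\le C_j .\tag{2}$$

If $\varphi$ is bounded, any positive bound on $|\varphi|$ will do. For any $\varphi$, induction shows that it suffices to have $C_j\ge\|y_j\|$ on $V_1$ and $C_j\ge|\varphi(b_j)|+Kq_l\sum_i|w_{ji}|C_i$ on $V_{l+1}$.

The sensitivity of a neuron to the input is measured by

$$R_j=KD\|w_j\|_2\quad(j\in V_1),\qquad R_j=Kq_l\sum_i|w_{ji}|R_i\quad(j\in V_{l+1}).$$

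Put $A_j=\max(C_j,R_j)$.

**Definition 2.** *(Quadratic estimator) Let $r_j=0$ for $j\in V_1$. For $j\in V_{l+1}$, define $r_j\ge0$ by*

$$r_j^2=\Big(q_l\sum_i|w_{ji}|\,\rho_i\Big)^2+v_l\sum_iw_{ji}^2A_i^2,\qquad\text{where }\rho_i=\min(Kr_i,\;C_i/2).\tag{3}$$

*We set $Erf_2=r_o$.*

The first term in (3) is the error inherited from earlier layers. The second is the error created by the crashes in layer $l$. The minimum accounts for saturation. All these numbers are computed in one pass over the synapses, without data.

## III. THEORETICAL ESTIMATOR

We begin with a single layer, where the error is a random sum of fixed functions. Random signs need not produce any cancellation in the supremum norm. They do for the following functions.

**Definition 3.** *(Spread and size) A function $\psi:H\to\mathbb R$ has spread at most $R$ if there is a matrix $B$ with $d$ columns such that $D\|B\|_F\le R$ and*

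$$|\psi(X)-\psi(X')|\le\|B(X-X')\|_2\qquad\text{for all }X,X'\in H .$$

*Here $\|\cdot\|_F$ is the Frobenius norm. The function has size at most $A$ if $\|\psi\|\le A$ and its spread is at most $A$.*

Part (b) of the next lemma is the Gaussian form of vector contraction (see Maurer [12]), applied with the input as the index. We use the standard forms of the Sudakov–Fernique, Efron–Stein, symmetrization and Azuma–Hoeffding inequalities [13], [14].

**Lemma 1.** *(a) Each $\bar y_j$ has size at most $A_j$.*

*(b) If $\psi_t$ has size at most $\alpha_t$ and the $\varepsilon_t$ are independent uniform signs, then*

$$\mathbb E\Big\|\sum_t\varepsilon_t\psi_t\Big\|^2\le\frac{25}{4}\sum_t\alpha_t^2 .$$

*Proof:* (a) Given nonzero matrices $B_t$, put $\beta_t=\|B_t\|_F$ and $\beta=\sum_t\beta_t$. Stack the matrices $\sqrt{\beta/\beta_t}\,B_t$ into one matrix $B$. Then $\|B\|_F=\beta$, and Cauchy–Schwarz gives $\sum_t\|B_tz\|_2\le\|Bz\|_2$ for all $z$. Hence spread is subadditive.

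Multiplying a function by $w$ multiplies a bound on its spread by $|w|$, and composing it with $\varphi$ multiplies the bound by $K$. The function $b_j+\langle w_j,X\rangle$ has spread at most $D\|w_j\|_2$. By induction, $\bar y_j$ has spread at most $R_j$. Now use (2).

(b) Write $S=\sum_t\varepsilon_t\psi_t$ and $\alpha^2=\sum_t\alpha_t^2$. Let $B_t$ be the matrix associated with $\psi_t$, and let $X_c$ be the center of the ball containing $H$. Take independent standard Gaussian scalars $g_t$ and vectors $G_t$. Jensen's inequality, followed by Sudakov–Fernique, gives

$$\sqrt{2/\pi}\;\mathbb E\sup_XS(X)\le\mathbb E\sup_X\sum_tg_t\psi_t(X)\le\mathbb E\sup_X\sum_t\langle G_t,B_t(X-X_c)\rangle\le\frac D2\,\mathbb E\Big\|\sum_tB_t^{\top}G_t\Big\|_2\le\frac\alpha2 .$$

For a fixed $X_0\in H$ we have $\|S\|\le|S(X_0)|+\sup S+\sup(-S)$. Therefore $\mathbb E\|S\|\le(1+\sqrt{\pi/2})\alpha$.

Flipping $\varepsilon_t$ changes $\|S\|$ by at most $2\alpha_t$, so Efron–Stein gives $\operatorname{Var}\|S\|\le\alpha^2$. Finally, $(1+\sqrt{\pi/2})^2+1<25/4$. ∎

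To pass from signs to crashes we use Hoeffding's comparison [15, Theorem 4], in its vector form [16]. Take a finite list of vectors and a convex function $\Phi$ on their span. The expectation of $\Phi$ at the sum of $k$ uniform draws without replacement is at most its expectation at the sum of $k$ uniform draws with replacement.

**Lemma 2.** *For $t=1,\dots,n$, let $\psi_{t,1},\dots,\psi_{t,M_t}$ have sizes at most $\alpha_{t,1},\dots,\alpha_{t,M_t}$. Let the $J_t\subset\{1,\dots,M_t\}$ be independent uniform subsets of sizes $k_t$. Put*

$$U_t=\sum_{i\in J_t}\psi_{t,i}-\mathbb E\sum_{i\in J_t}\psi_{t,i},\qquad W=\sum_t\frac{\min(k_t,M_t-k_t)}{M_t}\sum_i\alpha_{t,i}^2 .$$

*(a) We have $\mathbb E\|\sum_tU_t\|^2\le25\,W$.*

*(b) If each $\lambda_t\in[0,1]$ is a scalar function of $J_{t+1},\dots,J_n$, then*

$$\mathbb E\max_{m\le n}\Big\|\sum_{t\le m}\lambda_tU_t\Big\|\le10\sqrt W .$$

*Proof:* (a) Replacing $J_t$ by its complement and negating its list leaves $U_t$ unchanged. We may thus assume $k_t\le M_t/2$. Hoeffding's comparison, applied to one $t$ at a time, reduces the claim to independent draws. Symmetrization costs a factor $4$ in the second moment. Apply Lemma 1(b) conditionally on the draws. The expected sum of the squared size bounds of the drawn functions is $W$, which proves (a).

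(b) The function $\Phi(u_1,\dots,u_n)=\max_m\|\sum_{t\le m}u_t\|$ is convex. Condition on all the sets except $J_1$. This fixes every $\lambda_t$. The conditional expectation of $\Phi(\lambda U_1,\lambda_2U_2,\dots,\lambda_nU_n)$ is convex in $\lambda$. Since $\mathbb EU_1=0$, Jensen's inequality shows that it is minimal at $\lambda=0$. Replacing $\lambda_1$ by $1$ therefore does not decrease it.

After this replacement, no remaining multiplier depends on $J_2$. We can thus repeat the argument for $t=2$, and so on up to $t=n$. This bounds the left side by $\mathbb E\Phi(U_1,\dots,U_n)$. The norms of the partial sums form a submartingale, so Doob's $L^2$ inequality and (a) finish the proof. ∎

The single-layer case, which uses only these classical tools, follows at once.

**Theorem 1.** *If $L=1$, then $\mathbb E\|F_{fail}-F_{mean}\|\le5\,Erf_2$.*

*Proof:* The difference is $\sum_iw_{oi}(\xi_i-q_1)\bar y_i$. Apply Lemmas 1(a) and 2(a) to the set of survivors, for which $W=Erf_2^2$. ∎

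Applying this estimate layer by layer would add the contributions of the layers. To combine them in squares, we must deal with the slopes at which errors cross the later neurons. These slopes depend on the input, which itself depends on all the crashes.

Monotonicity resolves this difficulty. Along a path, the normalized products of slopes form a nonincreasing sequence, so summation by parts removes them for all inputs at once. We then average over paths, viewing the normalized weights as a Markov chain as in [8]. The normalization by $r_j$ makes the chain stop at a rate that pays for the variance it collects.

**Theorem 2.** *For every network of Section II, of any depth,*

$$\mathbb E\,\sup_{X\in H}|F_{fail}(X)-F_{mean}(X)|\le63\,Erf_2 .$$

*Proof:* Put $\Delta_j=s_j-\bar s_j$. It vanishes on $V_1$. For $j\in V_{l+1}$,

$$\Delta_j=\sum_iw_{ji}(\xi_i-q_l)\bar y_i+\sum_iw_{ji}\xi_i(y_i-\bar y_i).\tag{4}$$

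Suppose $r_j=0$. By (3), either $f_l=0$ or all the $w_{ji}$ vanish, so the first sum in (4) is zero. Moreover, $r_i=0$ whenever $w_{ji}\ne0$. By induction, $r_j=0$ implies $\Delta_j=0$. In particular, we may assume $r_o>0$.

**Step 1: a random walk from the output.** Call a neuron $i$ *active* if $0<Kr_i\le C_i/2$, and *saturated* if $Kr_i>C_i/2$. The output node also counts as active. No neuron of $V_1$ is active. For an active $j\in V_{l+1}$, define

$$P_{ji}=\frac{q_l|w_{ji}|\rho_i}{r_j}\,\mathbf 1[i\text{ active}],\qquad\kappa_j=1-\sum_iP_{ji},\qquad\tau_j=\frac{v_l}{r_j^2}\sum_iw_{ji}^2A_i^2 .$$

By (3), both $\kappa_j$ and $\tau_j$ lie in $[0,1]$, and

$$(1-\kappa_j)^2+\tau_j\le1,\qquad\text{hence}\qquad\tau_j\le2\kappa_j .\tag{5}$$

Consider the walk that starts at $o$, moves from $j$ to $i$ with probability $P_{ji}$, and stops at $j$ with probability $\kappa_j$. Let $\pi_j$ be the probability that it visits $j$. It stops exactly once, so

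$$\sum_{j\text{ active}}\pi_j\kappa_j=1,\qquad\sum_{j\text{ active}}\pi_j\tau_j\le2 .\tag{6}$$

Put $Q_{ji}=P_{ji}\xi_i/q_l$. A *path* is a sequence $\gamma=(j_0,\dots,j_n)$ of active nodes, with $n\ge0$, that descends one layer at each step. Unless stated otherwise, $j_0=o$. Let $P(\gamma)$ and $Q(\gamma)$ be the products of $P$ and $Q$ along its edges. Then $\mathbb EQ(\gamma)=P(\gamma)$.

A random variable is *below* a node $j\in V_l$ if it is a function of $I_1,\dots,I_{l-1}$. The product $Q(\gamma)$ is independent of every variable below $j_n$.

**Step 2: the mass of the surviving paths.** The rows of $Q$ may sum to more than $1$. To control this, define for active $j$, from the lower layers upward,

$$Z_j=\max\Big(1,\ \kappa_j+\sum_iQ_{ji}Z_i\Big),\qquad\chi_j=Z_j-\sum_iQ_{ji}Z_i,$$

$$Y_j=\kappa_j+\sum_iP_{ji}Z_i,\qquad\zeta_j=\sum_i(Q_{ji}-P_{ji})Z_i .$$

Only active $i$ occur in these sums. All four variables are below $j$, and none depends on the input. We have $\chi_j\ge0$ and $Y_j\ge1$. For $j\in V_{l+1}$, the variable $Y_j$ depends only on $I_1,\dots,I_{l-1}$.

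We claim that

$$\mathbb E\zeta_j^2\le\tau_j,\qquad\mathbb E(Z_j-1)^2\le1 .\tag{7}$$

For $f_l\ge1$ and real numbers $c_i$ with average $\bar c$,

$$\operatorname{Var}\Big(\sum_i\xi_ic_i\Big)=\frac{f_l(N_l-f_l)}{N_l(N_l-1)}\sum_i(c_i-\bar c)^2,\qquad\text{and}\qquad\frac{f_l(N_l-f_l)}{N_l(N_l-1)}\le v_l .\tag{8}$$

For $f_l=0$ the variance is zero. Assume (7) for the active nodes of $V_l$, so that $\mathbb EZ_i^2\le4$. Given $I_1,\dots,I_{l-1}$, the variable $\zeta_j$ has mean zero. By (8) and $\rho_i\le C_i/2$,

$$\mathbb E\zeta_j^2\le\frac{4v_l}{q_l^2}\sum_iP_{ji}^2\le\tau_j .$$

Next, $Z_j-1$ is the positive part of $\sum_iP_{ji}(Z_i-1)+\zeta_j$, and these two terms are orthogonal. Minkowski's inequality and (5) give $\mathbb E(Z_j-1)^2\le(1-\kappa_j)^2+\tau_j\le1$. This proves (7). In particular, $\mathbb EZ_j\le2$.

Unrolling the identity $Z_j=\chi_j+\sum_iQ_{ji}Z_i$ gives

$$Z_j=\sum_{\gamma\text{ starting at }j}Q(\gamma)\,\chi_{j_n}.\tag{9}$$

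**Step 3: removing the slopes.** For an active $j\in V_{l+1}$, put

$$u_j=\frac{\Delta_j}{r_j},\qquad\nu_j=\frac1{r_j}\sum_iw_{ji}(\xi_i-q_l)\bar y_i,\qquad g_j=\frac1{r_j}\sum_{i\text{ saturated}}w_{ji}\xi_i(y_i-\bar y_i).$$

Lemma 2(a) gives $\mathbb E\|\nu_j\|^2\le25\tau_j$. For a saturated $i$, (2) gives $\mathbb E\|y_i-\bar y_i\|\le2C_i=4\rho_i$, and $\xi_i$ is independent of $y_i$. Since $q_l\sum_i|w_{ji}|\rho_i\le r_j$, it follows that

$$\mathbb E\|g_j\|\le\frac{4q_l}{r_j}\sum_{i\text{ saturated}}|w_{ji}|\rho_i\le4\kappa_j .$$

Now let $i$ be an active neuron. Because $\varphi$ is nondecreasing and $K$-Lipschitz, we can write $y_i-\bar y_i=\theta_iK\Delta_i=\theta_i\rho_iu_i$, where $\theta_i$ is a random function from $H$ to $[0,1]$. Equation (4) becomes

$$u_j=\nu_j+g_j+\sum_iQ_{ji}\operatorname{sgn}(w_{ji})\,\theta_i\,u_i .\tag{10}$$

Using $\sum_iQ_{ji}Z_i=Y_j-\kappa_j+\zeta_j$, split the first two terms as

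$$\nu_j+g_j=\Big(\sum_iQ_{ji}Z_i\Big)\frac{\nu_j}{Y_j}+h_j,\qquad h_j=g_j+\frac{\kappa_j-\zeta_j}{Y_j}\,\nu_j .$$

The remainder $h_j$ is below $j$. By Cauchy–Schwarz, (5) and (7),

$$\mathbb E\|h_j\|\le4\kappa_j+5\sqrt{\tau_j}\,\big(\kappa_j+\sqrt{\tau_j}\big)\le19\kappa_j .$$

Along a path from $o$, let $\sigma_t$ be the product of the signs of the first $t$ weights. Let $\Theta_t=\theta_{j_1}\cdots\theta_{j_t}$, with $\sigma_0=\Theta_0=1$. Unrolling (10) gives $u_o=u'+u''$, where

$$u'=\sum_\gamma Q(\gamma)\,\sigma_n\Theta_n\,h_{j_n},\qquad u''=\sum_\gamma Q(\gamma)\,\sigma_n\Theta_n\Big(\sum_iQ_{j_ni}Z_i\Big)\frac{\nu_{j_n}}{Y_{j_n}} .$$

Independence and (6) give

$$\mathbb E\|u'\|\le\sum_j\pi_j\,\mathbb E\|h_j\|\le19 .\tag{11}$$

In $u''$, expand each $Z_i$ by (9). This extends each path in every possible way by at least one edge. Grouping the terms by the extended path, we obtain

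$$u''=\sum_\gamma Q(\gamma)\,\chi_{j_n}\sum_{t=0}^{n-1}\Theta_t\,\sigma_t\frac{\nu_{j_t}}{Y_{j_t}} .$$

At every input, $1=\Theta_0\ge\Theta_1\ge\dots\ge0$. By summation by parts, the inner sum is a convex combination of the partial sums of the terms $\sigma_t\nu_{j_t}/Y_{j_t}$. Hence, for every crash pattern,

$$\|u''\|\le\sum_\gamma Q(\gamma)\,\chi_{j_n}\Psi(\gamma),\qquad\Psi(\gamma)=\max_{m<n}\Big\|\sum_{t=0}^m\sigma_t\frac{\nu_{j_t}}{Y_{j_t}}\Big\|,\tag{12}$$

with $\Psi(\gamma)=0$ when $n=0$. The slopes no longer appear.

**Step 4: conditioning on one surviving path.** Fix $\gamma$, and let $\mathcal S$ be the event that $j_1,\dots,j_n$ survive. Then $Q(\gamma)=P(\gamma)\mathbf 1_{\mathcal S}/\mathbb P(\mathcal S)$. Condition on $\mathcal S$ and on the crash sets of the layers strictly below that of $j_n$. The latter sets determine $\chi_{j_n}$ and are independent of $\mathcal S$.

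Under this conditioning the remaining crash sets are still independent. Consider an edge $(j,i)=(j_t,j_{t+1})$ with $i\in V_l$. If $f_l=0$, then $\nu_j=0$; we omit this term and put $\beta_{ji}=0$. Otherwise, $I_l$ is a uniform subset of $V_l\setminus\{i\}$ of size $f_l$.

Let $\psi_k=w_{jk}\bar y_k/r_j$ for $k\in V_l$, and let $\bar\psi$ be the average of these functions. Then $\nu_j=f_l\bar\psi-\sum_{k\in I_l}\psi_k$, and its conditional mean is

$$\beta_{ji}=\frac{f_l}{N_l-1}\,(\psi_i-\bar\psi).$$

The centered function $\sigma_t(\nu_j-\beta_{ji})$ has the form required in Lemma 2. It contributes at most $2\tau_j$ to $W$, because

$$\frac{\min(f_l,\,N_l-1-f_l)}{N_l-1}\le2v_l .$$

The multiplier $1/Y_j$ lies in $[0,1]$ and depends only on $I_1,\dots,I_{l-1}$. Each of these sets is either fixed or attached to a later edge of the path. Lemma 2(b) thus bounds the conditional expectation of $\Psi(\gamma)$ by the deterministic number

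$$\Psi^*(\gamma)=10\Big(2\sum_{t<n}\tau_{j_t}\Big)^{1/2}+\sum_{t<n}\|\beta_{j_tj_{t+1}}\| .$$

With $\mu(\gamma)=P(\gamma)\,\mathbb E\chi_{j_n}$, inequality (12) yields

$$\mathbb E\|u''\|\le\sum_\gamma\mu(\gamma)\Psi^*(\gamma).\tag{13}$$

We also need to bound the bias caused by the conditioning. Put $c_i=|w_{ji}|C_i/r_j$, with average $\bar c$ over $V_l$. Then $P_{ji}\le q_lc_i/2$ and $\|\psi_i\|\le c_i$. For $f_l\ge1$, the inequality in (8) gives

$$\sum_iP_{ji}\|\beta_{ji}\|\le\frac{q_lf_l}{2(N_l-1)}\sum_ic_i(c_i+\bar c)\le v_l\sum_ic_i^2\le\tau_j .\tag{14}$$

For $f_l=0$ the left side vanishes.

**Step 5: summing over paths.** Take expectations in (9). The total mass of $\mu$ is $\mathbb EZ_o\le2$. The mass of the paths that use a given edge $(j,i)$ is $\pi_jP_{ji}\,\mathbb EZ_i\le2\pi_jP_{ji}$. By (6) and (14),

$$\sum_\gamma\mu(\gamma)\sum_{t<n}\tau_{j_t}\le4,\qquad\sum_\gamma\mu(\gamma)\sum_{t<n}\|\beta_{j_tj_{t+1}}\|\le4 .$$

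Cauchy–Schwarz in (13) now gives $\mathbb E\|u''\|\le10\sqrt{2\cdot2\cdot4}+4=44$. Together with (11), this shows that $\mathbb E\|\Delta_o\|\le63\,r_o$. ∎

## IV. EXTREMAL NETWORKS

Two of our constructions use layers of even width in which half of the neurons are labeled $+1$ and half $-1$. Let $T_l$ be the sum of the labels of the survivors in layer $l$, and put $m_l=\min(f_l,N_l-f_l)$.

The $T_l$ are independent and symmetric. By (8), $m_l/2\le\mathbb ET_l^2\le m_l$. By Hoeffding's comparison, $T_l$ is dominated, for convex functions, by a sum of $m_l$ independent signs. Hence, for $S=\sum_lc_lT_l$ and $W=\sum_lm_lc_l^2$,

$$W/2\le\mathbb ES^2\le W,\qquad\mathbb ES^4\le3W^2 .\tag{15}$$

We write $[z]_h=\max(-h,\min(z,h))$.

### A. Role of the Lipschitz Coefficient, the Weights and the Depth

The recursion (3), including its saturation term, gives the right order at all scales.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $K,C>0$, a depth $L$, even widths $N_l$, crash counts $0\le f_l<N_l$, and positive numbers $\omega_2,\dots,\omega_{L+1}$. There is a network with a nondecreasing $K$-Lipschitz activation bounded by $C$, with all weights entering $V_l$ equal to $\omega_l$ for $l\ge2$, and with $C_j=A_j=C$, such that*

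$$\mathbb E\|F_{fail}-G\|\ge c\,Erf_2\qquad\text{for every deterministic function }G .$$

*Proof:* Let $\Lambda=C/K+C\max_lN_l\omega_{l+1}$, and take

$$\varphi(s)=[K(s-\Lambda)]_{C/2}+[K(s+\Lambda)]_{C/2} .$$

The two ramps are disjoint, so $\varphi$ has the required properties. For $|z|\le\Lambda$ we have $\varphi(\pm\Lambda+z)=[Kz]_{C/2}\pm C/2$.

Give each neuron the bias $\pm\Lambda$ according to its label. Let the first-layer weights and the output bias be zero, so that $R_j=0$. The neurons of $V_l$ then receive $\pm\Lambda+z_l$, where $z_1=0$ and

$$z_{l+1}=\omega_{l+1}\Big((N_l-f_l)[Kz_l]_{C/2}+\tfrac C2T_l\Big).$$

Inductively $|z_l|\le\Lambda$, and $F_{fail}=z_{L+1}$.

Put $\Gamma_l=\prod_{k=l}^LK(N_k-f_k)\omega_{k+1}$, with $\Gamma_{L+1}=1$. Define $x_l=2\Gamma_lz_l$, $h_l=\Gamma_lC/K$ and $a_l=C\omega_{l+1}\Gamma_{l+1}$. Write $r^{(l)}$ for the common value of $r_j$ on $V_l$. The network and the estimator satisfy

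$$x_{l+1}=[x_l]_{h_l}+a_lT_l,\qquad(\Gamma_{l+1}r^{(l+1)})^2=\min\big(\Gamma_lr^{(l)},\,h_l/2\big)^2+m_la_l^2 .$$

Let $r=Erf_2$, which we may assume positive, and let $W_l=\sum_{t=l}^Lm_ta_t^2$. The second recursion gives $r^2\le W_1$, and $r^2\le h_l^2/4+W_l$ for every $l\le L$. Let $k$ be the largest index with $W_k\ge r^2/400$. Then $h_l\ge3r/2$ for $k<l\le L$.

Put $S_l=\sum_{t=l}^La_tT_t$. By (15) and the Paley–Zygmund inequality, $|S_k|\ge r/40$ with probability at least $1/48$. Since $S_k$ is symmetric and independent of $x_k$,

$$\mathbb P\Big(\big|[x_k]_{h_k}+S_k\big|\ge r/40\Big)\ge1/96 .$$

By Kolmogorov's inequality, $|S_l|\le r$ for all $k<l\le L$, except with probability at most $1/400$. Both events therefore hold with probability at least $1/128$.

Suppose that they do. If no clipping occurs after layer $k$, then $x_{L+1}=[x_k]_{h_k}+S_k$, so $|x_{L+1}|\ge r/40$. Otherwise, let $l>k$ be the last layer at which clipping occurs. Then $x_{L+1}=\pm h_l+S_l$, so $|x_{L+1}|\ge r/2$. It follows that $\mathbb E|z_{L+1}|\ge r/(80\cdot128)$.

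Finally, $z_{L+1}$ is an odd function of $(T_1,\dots,T_L)$ and is thus symmetric. Hence $\mathbb E|z_{L+1}-g|\ge\mathbb E|z_{L+1}|$ for every real $g$. ∎

The estimator is nondecreasing in the absolute weights. Theorems 2 and 3 therefore determine, up to an absolute factor, the largest value of $\mathbb E\|F_{fail}-F_{mean}\|$ among all networks with these widths and crash counts, with $w_m^{(l)}\le\omega_l$ for $l\ge2$, $|\varphi|\le C$ and $R_j\le C$. The lower bound already holds at a single input. Over this class, choosing the input after the crashes costs only a constant factor.

### B. Role of Monotonicity

Without monotonicity, the input can align the errors of all the layers.

**Proposition 2.** *For every $L$ there is a network on $H=[-1,1]$, with a bounded, $1$-Lipschitz, non-monotone activation and $Erf_2>0$, such that*

$$\mathbb E\|F_{fail}-F_{mean}\|\ge\frac{\sqrt L}{10}\,Erf_2 .$$

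*Proof:* Let $\varphi(\pm3+z)=|z|\pm1$ for $|z|\le1$. Extend it affinely on $[-2,2]$ and by constants outside $[-4,4]$. Use $f\ge1$ crashes per layer and an even width $N$ with $N-f\ge Lf2^L$.

The first-layer weights are $1$, and all other weights are $w=1/(N-f)$. The biases are $\pm3$ on $V_1$ and $\pm3-2^{-l}$ on $V_{l+1}$ for $l<L$, according to the labels. The output bias is $-2^{-L}$. With $D=2$ we may take $C_j=R_j=2$, so $Erf_2\le2w\sqrt{Lf}$.

Starting from $z_1=\bar z_1=X$, the damaged and mean networks compute

$$z_{l+1}=|z_l|-2^{-l}+wT_l,\qquad\bar z_{l+1}=|\bar z_l|-2^{-l} .$$

Indeed, induction gives $|\bar z_l|\le2^{1-l}$ and $|z_l-\bar z_l|\le(l-1)fw\le2^{-L}$, so all these values stay in $[-1,1]$.

Given any signs $\varepsilon_1,\dots,\varepsilon_L$, define $\bar z_{L+1}=0$ and $\bar z_l=\varepsilon_l(\bar z_{l+1}+2^{-l})$. Backward induction gives

$$2^{-L}\le\varepsilon_l\bar z_l\le2^{1-l}-2^{-L} .$$

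This is therefore the trajectory of the mean network at the input $X=\bar z_1\in H$. At this input $\varepsilon_lz_l\ge0$, so

$$z_{l+1}-\bar z_{l+1}=\varepsilon_l(z_l-\bar z_l)+wT_l .$$

Knowing the crashes, choose the signs one after another so that the two terms on the right never have opposite signs. The output error is then $w\sum_l|T_l|$. By (15) and Hölder's inequality,

$$\mathbb E|T_l|\ge(\mathbb ET_l^2)^{3/2}(\mathbb ET_l^4)^{-1/2}\ge\sqrt f/5 .$$

The expected error is thus at least $wL\sqrt f/5$. ∎

At every *fixed* input, this network has mean square error at most $Lfw^2$. The reason is that the absolute value is $1$-Lipschitz and each $T_l$ is centered and independent of $z_l$. A square-root law in the depth at each input therefore does not imply the uniform law of Theorem 2.

### C. Role of the Sensitivity to the Input

One cannot replace $A_i$ by $C_i$ in (3). Take $L=1$, let $H$ be the unit ball of $\mathbb R^N$, and let $\varphi(s)=[s]_1$ and $1\le f\le N/2$. Neuron $i$ receives $\sqrt f\,X_i$ and has output weight $1$. All biases are zero.

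At the input $X=\mathbf 1_{I_1}/\sqrt f$ we have $F_{fail}=0$ and $F_{mean}\ge f/2$. This matches $Erf_2=2f$ up to a constant, whereas (3) with $C_i=1$ in place of $A_i$ would give $\sqrt f$.

## V. ANALYSIS

### A. Cost of Robustness

Theorem 2 separates the effect of the crashes into a deterministic drift and a small fluctuation. The drift can be removed by one scalar per layer, which is the rescaling used in dropout [4].

**Corollary 1.** *(a) Let $\|\cdot\|_*$ be any seminorm dominated by the supremum norm, such as the $L^1$ norm on $[0,1]^d$. For every continuous $F$, and in particular for $F=F_{neu}$,*

$$\Big|\,\mathbb E\|F-F_{fail}\|_*-\|F-F_{mean}\|_*\Big|\le63\,Erf_2 .$$

*(b) Multiply the weights leaving $V_l$ by the gain $1/q_l$, for each $l$. Let $F_{fail}'$ and $Erf_2'$ refer to the resulting network. Then*

$$\mathbb E\|F_{neu}-F_{fail}'\|\le63\,Erf_2' .$$

*Proof:* Part (a) is Theorem 2 with the triangle inequality. In (b), the mean network of the modified network is the original $F_{neu}$. ∎

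The gain requires the number of crashes in each layer. It requires neither their locations, nor data, nor further learning. For a ReLU network without biases, $F_{mean}=(\prod_lq_l)F_{neu}$, so a single gain at the output suffices.

As an illustration, take $K=1$ and $|\varphi|\le1$. Let $H$ be the unit ball in any dimension, and let $\|w_j\|_2\le1$ on $V_1$. Suppose that every layer has width $N$ and loses a fraction $p\le1/2$ of its neurons. Suppose also that every later row of weights satisfies

$$\sum_i|w_{ji}|\le1,\qquad\sum_iw_{ji}^2\le M/N .$$

The signs and the sparsity pattern are arbitrary. With the gains in place, $A_j\le2$, and (3) shows that $\max_jr_j^2$ grows by at most $16pM/N$ per layer. Writing $N_{fail}=LpN$ for the total number of crashes, we get

$$\mathbb E\|F_{neu}-F_{fail}'\|\le252\sqrt{\frac{LpM}{N}}=252\,\frac{\sqrt{M\,N_{fail}}}{N}.$$

For an error budget $\epsilon$, such a network tolerates on the order of $\min(LN,\epsilon^2N^2/M)$ crashes, on all inputs simultaneously. It can lose half of every layer up to a depth of order $\epsilon^2N/M$. By comparison, when the absolute row sums equal $1$ and there is no gain, $Erf_1=Erf_{av}=1-(1-p)^L$. For small $\epsilon$, this certifies only on the order of $\epsilon N$ crashes.

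### B. Realism versus Safety

A safety requirement usually concerns a probability rather than an expectation. The next statement gives one, in the parameters of [1], [2].

**Corollary 2.** *Suppose that $C^{(l)}>0$ bounds $R_i$, $\|\bar y_i\|$ and $\|y_i\|$ for all $i\in V_l$ and all crash patterns. Define $a_l$ by (1), so that $Erf=\sum_lf_la_l$. Then $Erf_2\le(\sum_lf_la_l^2)^{1/2}$. Moreover, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\sup_{X\in H}|F_{fail}(X)-F_{mean}(X)|\le\Big(63+\sqrt{2\ln(1/\delta)}\Big)\Big(\sum_lf_la_l^2\Big)^{1/2}.$$

*Proof:* Take $C_i=A_i=C^{(l)}$ on $V_l$, and let $r^{(l)}=\max_{j\in V_l}r_j$. By (3),

$$(r^{(l+1)})^2\le\big(K(N_l-f_l)w_m^{(l+1)}r^{(l)}\big)^2+f_l\big(w_m^{(l+1)}C^{(l)}\big)^2 .$$

Unrolling this inequality proves the first claim.

Exchange one crashed neuron of $V_l$ with one survivor. Each $s_j$ with $j\in V_{l+1}$ changes by at most $2w_m^{(l+1)}C^{(l)}$. Each later layer $k$ multiplies this bound by $K(N_k-f_k)w_m^{(k+1)}$. Thus $\Phi=\|F_{fail}-F_{mean}\|$ changes by at most $2a_l$.

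Now reveal the crashed neurons layer by layer, in uniformly random order within each layer. Two possible values of the next neuron can be coupled, by transposing them, so that the final crash sets differ by at most one exchange. Each of the $f_l$ increments of the Doob martingale in layer $l$ therefore has conditional range at most $2a_l$. Azuma–Hoeffding gives

$$\mathbb P(\Phi>\mathbb E\Phi+t)\le\exp\Big(-\frac{t^2}{2\sum_lf_la_l^2}\Big),$$

and Theorem 2 bounds $\mathbb E\Phi$. ∎

On $[0,1]^d$, induction shows that the hypothesis holds for the usual a priori output bounds

$$C^{(1)}=\max_{j\in V_1}|\varphi(b_j)|+Kd\,w_m^{(1)},\qquad C^{(l+1)}=\max_{j\in V_{l+1}}|\varphi(b_j)|+K(N_l-f_l)w_m^{(l+1)}C^{(l)} .$$

For the sensitivities, the induction starts from $R_j=K\sqrt d\,\|w_j\|_2\le Kd\,w_m^{(1)}$. With these bounds, the coefficients $a_l$ in Corollary 2 are exactly those of $Erf$.

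## VI. CONCLUSION

Random crashes move a neural network by a deterministic drift, which a gain per layer removes, and by a fluctuation in which the crashes add in squares. For monotone activations we proved that this remains true when the input is chosen after the crashes, at any depth and in any dimension. The estimator needs only the parameters of the network.

The result has limits. We have not optimized the constant $63$. Like $Erf$, the estimator $Erf_2$ ignores the signs of the weights. It can grow exponentially with the depth and can be pessimistic for a particular trained network. Theorem 3 shows that it is optimal in the worst case when $R_j\le C_j$. We have not determined the optimal bound for deep networks whose sensitivities are much larger than their output bounds.
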